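\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\nb}{n_{\mathrm{b}}}
\newcommand{\nez}{n^0_{\mathrm{e}}}
\newcommand{\neo}{n^1_{\mathrm{e}}}

\title{\Large\bf Type I error control under label noise: a short proof for the adjusted Neyman-Pearson umbrella algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mislabeled training data complicate the task of keeping the more serious classification error below a prescribed level. Yao, Rava, Tong and James adjusted the Neyman-Pearson (NP) umbrella algorithm for class-conditional label noise and proved that it controls the true type I error with high probability. The adjusted threshold is an order statistic of random order, and their proof approximates this order by a deterministic one. We prove their theorem, with the same constants, without that approximation. One convex combination shows that, when three empirical distribution functions are accurate, any violation forces a single binomial $p$-value to be small. The only external result used is the Dvoretzky-Kiefer-Wolfowitz inequality. The same argument gives a bound for arbitrary score distributions, including discrete ones.
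\end{abstract}

\section{Introduction}

Training labels are often wrong, and the two kinds of classification error often have unequal consequences. Medical diagnosis has both features: past records contain mistakes, and a missed disease costs more than a false alarm. The Neyman-Pearson (NP) paradigm \citep{scott2005} addresses the asymmetry by minimizing the type II error subject to a bound $\alpha$ on the type I error.

Two lines of research are relevant here. \textit{In NP classification}, \citet{tong2018} introduced the umbrella algorithm, which thresholds a trained score at an order statistic and meets the type I error constraint with probability at least $1-\delta$. \citet{yao2023} adjusted it to the class-conditional noise model studied by \citet{blanchard2016}, among others. \citet{zhang2026} handled unknown noise rates by a different method, based on a density ratio model. \textit{In conformal prediction}, \citet{sesia2025}, \citet{clarkson2024} and \citet{penso2025} developed related noise corrections and analyzed them through uniform bounds on empirical distribution functions.

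Our subject is the main theorem of \citet{yao2023}, their Theorem 1.\footnote{Statements and numbering refer to the December 2021 version, arXiv:2112.00314.} It bounds the probability that the true type I error exceeds $\alpha$ by $\delta$ plus explicit remainders. The only earlier proof we know is theirs, and most of it is spent on the fact that the selected order $k^*$ depends on the data. A Taylor expansion places each of the $n$ order statistics near a population quantile, and a second expansion compares the noise correction at the two points. These quantiles define a deterministic order $k_0$. One comparison then gives $k^*\geq k_0$, a comparison in the opposite direction shows that $k_0$ is large enough, and the order statistic bound of \citet{tong2018} concludes.

We replace these steps with one chain of inequalities, display \eqref{eqn:chain}. This has three benefits. First, the proof needs a single quantile, and it uses no Taylor expansion, no estimate of the distance between scores, and no approximation of $k^*$. Second, it uses only the fact that $k^*$ satisfies the selection criterion, so the randomness of $k^*$ needs no treatment. Finally, the density assumption enters only through the value of one weight, and it can be dropped at the cost of changing one exponent.

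Several ingredients are borrowed. The identity for the gap between true and corrupted errors, and the three uniform deviation events, come from \citet{yao2023}. The binomial count is the classical device behind the limits of \citet{clopper1934} and the bound of \citet{tong2018}. Checking a confidence bound only where the risk crosses $\alpha$ is the principle used by \citet{bates2021}. Their result does not apply directly, because their rule requires all larger thresholds to pass as well, whereas $k^*$ is the first order to pass a criterion that need not be monotone. Our contribution is the convex combination that joins these ingredients.

Section \ref{sec:model} sets up the model and Section \ref{sec:method} recalls the algorithms. Section \ref{sec:theory} explains the argument and states the results, and Section \ref{sec:discussion} concludes. Complete proofs are in the Appendix.

\section{Notation and Corruption Model}\label{sec:model}

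Let $X\in\mathcal X\subset\R^d$ be a feature vector with unobserved true label $Y\in\{0,1\}$ and observed label $\tilde Y\in\{0,1\}$. For $i=0,1$, write $P_i$ and $\tilde P_i$ for the laws of $X$ given $Y=i$ and given $\tilde Y=i$. The \textit{true type I error} of a classifier $\phi:\mathcal X\to\{0,1\}$ is $R_0(\phi)=P_0(\phi(X)=1)$. Our assumptions carry the same numbers as their counterparts in \citet{yao2023}.

\begin{assumption}\label{as:mixture}
For some constants $0\leq m_1<m_0\leq 1$,
\[
\tilde P_0=m_0P_0+(1-m_0)P_1\quad\text{and}\quad \tilde P_1=m_1P_0+(1-m_1)P_1\,.
\]
\end{assumption}

Put $M=(1-m_0)/(m_0-m_1)$. Given a scoring function $\hat T:\mathcal X\to\R$, let $F_i$ and $G_i$ be the distribution functions of $\hat T(X)$ under $P_i$ and $\tilde P_i$, respectively.\footnote{These are $F_i^{\hat T}$ and $\tilde F_i^{\hat T}$ in \citet{yao2023}.} We write $x^+=\max(x,0)$, and $F(z-)$ for the left limit of $F$ at $z$.

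\section{Methodology}\label{sec:method}

This section recalls the procedures of \citet{tong2018} and \citet{yao2023}. Fix $\alpha,\delta\in(0,1)$ and $\varepsilon>0$. The data are split into four independent parts of non-random sizes. The first, of size $\nb$, is used to train $\hat T$. The other three are i.i.d.\ samples independent of $\hat T$: a \textit{threshold sample} of size $n$ from $\tilde P_0$, and two \textit{estimation samples} of sizes $\nez$ and $\neo$ from $\tilde P_0$ and $\tilde P_1$. Their scores have empirical distribution functions $\hat G_{\mathrm t}$, $\hat G_0$ and $\hat G_1$. The sorted scores $t_{(1)}\leq\dots\leq t_{(n)}$ of the threshold sample define the candidate classifiers $\hat\phi_k(\cdot)=\mathbf 1\{\hat T(\cdot)>t_{(k)}\}$.

\subsection{The original NP umbrella algorithm}

Consider the binomial tail
\[
S(k,x)=\p\left(\Bin(n,x)\geq k\right)=\sum_{j=k}^n\binom nj x^j(1-x)^{n-j}\,,
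\]
which is nonincreasing in $k$. For $1\leq k\leq n$, the function $S(k,\cdot)$ is the distribution function of the $k$th smallest of $n$ independent uniform variables. It therefore increases strictly and continuously from $0$ to $1$ on $[0,1]$, and we can define $\beta_k$ and $\alpha_{k,\delta}$ by
\[
S(k,\beta_k)=\delta\quad\text{and}\quad \alpha_{k,\delta}=1-\beta_k\,.
\]
The original algorithm selects $k_*=\min\{k:\alpha_{k,\delta}\leq\alpha\}$. The next assumption says that $S(n,1-\alpha)\leq\delta$, that is, $\alpha_{n,\delta}\leq\alpha$. It thus ensures that $k_*$ exists.

\begin{assumption}\label{as:size}
$n\geq\lceil\log\delta/\log(1-\alpha)\rceil$.
\end{assumption}

\subsection{Algorithm 1: known corruption levels}

Let $\hat D=M(\hat G_0-\hat G_1)$. We call an order $k\in\{1,\dots,n\}$ \textit{admissible} if
\begin{equation}\label{eqn:admissible}
\alpha_{k,\delta}-\hat D^+(t_{(k)})\leq\alpha-\varepsilon\,.
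\end{equation}
Algorithm 1, in the form covered by the theorem, returns $\hat\phi_{k^*}$, where $k^*$ is the smallest admissible order. Since $\varepsilon>0$, there may be no admissible order, even under Assumption \ref{as:size}. We then take $\hat\phi_{k^*}\equiv0$; Remark \ref{rem:fallback} covers other natural conventions.

\subsection{Algorithm $1^{\#}$: unknown corruption levels}

Suppose that we only know bounds $m_0^\#\in[m_0,1]$ and $m_1^\#\in[0,m_1]$. Algorithm $1^\#$ runs Algorithm 1 with $M^\#=(1-m_0^\#)/(m_0^\#-m_1^\#)$ in place of $M$. Its output is denoted by $\hat\phi_{k^*_\#}$.

\section{Theory}\label{sec:theory}

We first isolate the property of the score distributions on which the proof rests (Section \ref{sec:rationale}), and then state the guarantees for the two algorithms (Sections \ref{sec:known} and \ref{sec:unknown}).

\subsection{Rationale behind the proof}\label{sec:rationale}

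Two assumptions concern the trained score.

\begin{assumption}\label{as:order}
With probability at least $1-\delta_1(\nb)$, we have $G_0(z)\geq G_1(z)$ for all $z\in\R$.
\end{assumption}

\begin{assumption}\label{as:density}
There are constants $c,C>0$ such that, with probability at least $1-\delta_2(\nb)$, the functions $G_0$ and $G_1$ have densities $g_0$ and $g_1$ with $g_0\geq c$ and $g_1\leq C$ almost everywhere on $\{g_0>0\}$.
\end{assumption}

Both follow from the versions in \citet{yao2023}, which also ask that $g_0\leq C$, that the support of $g_0$ be a closed interval, that $\delta_1$ and $\delta_2$ tend to $0$, and that the inequality in Assumption \ref{as:order} be strict.\footnote{The weak inequality is the appropriate reading. A density that is bounded away from zero on an interval support has bounded support, and to the left of it $G_0=0\leq G_1$. Example \ref{ex:linear} shows that the assumptions as stated here are compatible.}

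\begin{lemma}\label{lem:weight}
Under Assumption \ref{as:mixture}, $F_0-G_0=M(G_0-G_1)$. On the event in Assumption \ref{as:density}, moreover, $F_0-(1-L)G_0$ is nondecreasing for $L=\min\{1,MC/c\}$.
\end{lemma}

The number $L$ will serve as a weight. A threshold violates the type I error constraint exactly when it lies below $q$, the $(1-\alpha)$ quantile of $F_0$. Let $p=G_0(q-)$. When the empirical distribution functions are accurate, the monotonicity in Lemma \ref{lem:weight} turns \eqref{eqn:admissible}, for a threshold $t_{(k)}<q$, into
\[
\beta_k\geq(1-L)\,p+L\left(\frac kn+\frac{\varepsilon}{4L}\right).
\]
Now $\beta_k$ is a lower confidence limit for a proportion, given $k$ successes in $n$ trials. It lies below $k/n+\varepsilon/(4L)$ unless $\delta$ is so large that the theorem is trivial. Hence $\beta_k>p$. But at least $k$ of the $n$ scores fell below $q$, and each does so with probability $p$. The confidence limit for this one proportion has therefore failed, which happens with probability at most $\delta$.

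\subsection{Theoretical properties of Algorithm 1}\label{sec:known}

Let $V$ be the event that $R_0(\hat\phi_k)>\alpha$ for some admissible order $k$. It contains the event $\{R_0(\hat\phi_{k^*})>\alpha\}$.

\begin{theorem}[\citealp{yao2023}, Theorem 1]\label{thm:main}
Under Assumptions \ref{as:mixture}, \ref{as:order} and \ref{as:density},
\begin{align*}
\p\left(R_0(\hat\phi_{k^*})>\alpha\right)\leq\p(V)\leq{}&\delta+\delta_1(\nb)+\delta_2(\nb)+2e^{-8^{-1}nM^{-2}C^{-2}c^2\varepsilon^2}\\
&+2e^{-8^{-1}\nez M^{-2}\varepsilon^2}+2e^{-8^{-1}\neo M^{-2}\varepsilon^2}\,,
\end{align*}
where the exponential terms are read as $0$ if $M=0$.
\end{theorem}

\begin{remark}\label{rem:fallback}
The proof shows that the bound persists if all orders with $\alpha_{k,\delta}\leq\alpha$ are also counted as admissible. Under Assumption \ref{as:size}, the algorithm may therefore return $\hat\phi_{k_*}$ or $\hat\phi_n$ when \eqref{eqn:admissible} has no solution. We have no other use for that assumption.
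\end{remark}

For $L=1$, the monotonicity in Lemma \ref{lem:weight} only says that $F_0$ is nondecreasing. The same proof thus applies without any density assumption, in particular to Gaussian scores and to scores with ties.

\begin{corollary}\label{cor:free}
Under Assumptions \ref{as:mixture} and \ref{as:order} alone,
\[
\p(V)\leq\delta+\delta_1(\nb)+2e^{-8^{-1}n\varepsilon^2}+2e^{-8^{-1}\nez M^{-2}\varepsilon^2}+2e^{-8^{-1}\neo M^{-2}\varepsilon^2}\,.
\]
\end{corollary}

In this case $p$ receives weight zero, and the proof becomes a uniform deviation argument of the kind used by \citet{sesia2025} and \citet{penso2025}. That argument alone does not give Theorem \ref{thm:main}, whose first exponent is much larger when the noise is light.

\begin{example}\label{ex:linear}
Let $P_0$ and $P_1$ have densities $1$ and $2x$ on $[0,1]$, and let $\hat T(x)=x$, $m_0=0.95$ and $m_1=0.05$. On $[0,1]$ we have $g_0(z)=0.95+0.1z$, $g_1(z)=0.05+1.9z$ and $G_0(z)-G_1(z)=0.9(z-z^2)$. Assumptions \ref{as:order} and \ref{as:density} hold with $\delta_1=\delta_2=0$, $c=0.9$ and $C=2$. Here $L=10/81$, so the first exponent in Theorem \ref{thm:main} is more than $65$ times that in Corollary \ref{cor:free}.
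\end{example}

\subsection{Theoretical properties of Algorithm $1^{\#}$}\label{sec:unknown}

Understating the corruption makes \eqref{eqn:admissible} harder to satisfy, so Algorithm $1^\#$ can only select admissible orders. This recovers Corollary 1 of \citet{yao2023}.

\begin{corollary}\label{cor:sharp}
Under their respective assumptions, the bounds in Theorem \ref{thm:main} and Corollary \ref{cor:free} also hold for $\p\big(R_0(\hat\phi_{k^*_\#})>\alpha\big)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The guarantee for the adjusted umbrella algorithm follows from averaging an exact binomial bound at one point, with weight $1-L$, and a uniform bound, with weight $L$. Any other condition that makes $F_0-(1-L)G_0$ nondecreasing for some $L\in(0,1]$ can replace Assumption \ref{as:density}, with first exponent $n\varepsilon^2/(8L^2)$. Like the original proof, ours needs $\varepsilon>0$. It does not address the choice $\varepsilon=0$, which \citet{yao2023} recommend on numerical grounds.

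\appendix

\section{Proofs}

We use the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality in the form due to \citet{massart1990}. If $\hat G$ is the empirical distribution function of $m$ i.i.d.\ real variables with distribution function $G$, not necessarily continuous, then for every $\xi>0$,
\[
\p\Big(\sup_{z\in\R}|\hat G(z)-G(z)|>\xi\Big)\leq2e^{-2m\xi^2}\,.
\]

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Assumption \ref{as:mixture} gives $F_0-G_0=(1-m_0)(F_0-F_1)$ and $G_0-G_1=(m_0-m_1)(F_0-F_1)$, and the identity follows. The monotonicity is clear if $L=1$, so let $L=MC/c$. By the identity, the distribution function $F_0$ has density $f_0=(1+M)g_0-Mg_1$. It suffices to show that $f_0\geq(1-L)g_0$ almost everywhere. On $\{g_0=0\}$ this says that $f_0\geq0$. On $\{g_0>0\}$ it follows from $Mg_1\leq MC=Lc\leq Lg_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:weight}, with probability at least $1-\delta_1(\nb)-\delta_2(\nb)$ the score $\hat T$ satisfies
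\begin{equation}\label{eqn:structure}
F_0-G_0=M(G_0-G_1)\geq0\quad\text{and}\quad F_0-(1-L)G_0\ \text{ is nondecreasing.}
\end{equation}
Condition on such a $\hat T$. Suppose first that $M>0$, so that $L\in(0,1]$, and put $\eta=\varepsilon/(4L)$. Since $2n\eta^2=n\varepsilon^2/(8L^2)$ and $L\leq MC/c$, it suffices to prove
\begin{equation}\label{eqn:goal}
\p(V\mid\hat T)\leq\delta+2e^{-2n\eta^2}+2e^{-\nez\varepsilon^2/(8M^2)}+2e^{-\neo\varepsilon^2/(8M^2)}\,.
\end{equation}
We may assume that
\begin{equation}\label{eqn:beta}
\beta_k<k/n+\eta\quad\text{for all }k\in\{1,\dots,n\}\,.
\end{equation}
Indeed, if this fails for some $k$, then the DKW inequality for Bernoulli variables gives $1-\delta=\p(\Bin(n,\beta_k)<k)\leq2e^{-2n\eta^2}$, and the right side of \eqref{eqn:goal} is at least $1$.

Let $q=\min\{z:F_0(z)\geq1-\alpha\}$ and $p=G_0(q-)$. As $R_0(\hat\phi_k)=1-F_0(t_{(k)})$, we have $R_0(\hat\phi_k)>\alpha$ if and only if $t_{(k)}<q$. The count $N=\#\{i:t_{(i)}<q\}$ has law $\Bin(n,p)$, so the event
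\[
A=\{S(N,p)\leq\delta\}
\]
has probability at most $\delta$: it equals $\{N\geq j\}$ for the least $j\leq n+1$ with $S(j,p)\leq\delta$. Let $B$ be the event that, on all of $\R$,
\[
|\hat G_{\mathrm t}-G_0|\leq\eta\,,\qquad|\hat G_0-G_0|\leq\frac{\varepsilon}{4M}\,,\qquad|\hat G_1-G_1|\leq\frac{\varepsilon}{4M}\,.
\]
By the DKW inequality, the probability of $B^c$ is at most the sum of the three exponential terms in \eqref{eqn:goal}. It remains to show that $V\cap B\subset A$.

Suppose that $B$ occurs and that $k$ is admissible with $t:=t_{(k)}<q$. Then
\begin{enumerate}
\item[(a)] $\hat D^+(t)\leq F_0(t)-G_0(t)+\varepsilon/2$, by $B$ and the first part of \eqref{eqn:structure};
\item[(b)] $F_0(t)-(1-L)G_0(t)\leq1-\alpha-(1-L)p$, by the second part of \eqref{eqn:structure} and $F_0(q-)\leq1-\alpha$;
\item[(c)] $G_0(t)\geq\hat G_{\mathrm t}(t)-\eta\geq k/n-\eta$, by $B$.
\end{enumerate}
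Applying \eqref{eqn:admissible}, (a), (b) and (c) in turn, and using $\varepsilon/2=2L\eta$, we obtain
\begin{equation}\label{eqn:chain}
\begin{aligned}
\beta_k&\geq1-\alpha+\varepsilon-\hat D^+(t)\\
&\geq1-\alpha-F_0(t)+G_0(t)+2L\eta\\
&\geq(1-L)\,p+L\,G_0(t)+2L\eta\\
&\geq(1-L)\,p+L\,(k/n+\eta)\,.
\end{aligned}
\end{equation}
If $p\geq\beta_k$, the last line would exceed $\beta_k$ by \eqref{eqn:beta}. Hence $p<\beta_k$. Also $N\geq k$, because $t_{(k)}<q$. Therefore
\begin{equation}\label{eqn:pvalue}
S(N,p)\leq S(k,p)\leq S(k,\beta_k)=\delta\,,
\end{equation}
so $A$ occurs. This proves the theorem for $M>0$.

Finally, for any $M\geq0$, an order with $\alpha_{k,\delta}\leq\alpha$ satisfies $\beta_k\geq1-\alpha\geq F_0(q-)\geq p$. For such an order, $t_{(k)}<q$ implies \eqref{eqn:pvalue}, and hence $A$, directly. This proves Remark \ref{rem:fallback}. It also settles the case $M=0$, in which $\hat D=0$ and every admissible order is of this kind.
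\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
On the event in Assumption \ref{as:order}, condition \eqref{eqn:structure} holds with $L=1$. For $M>0$, the derivation of \eqref{eqn:goal} used only \eqref{eqn:structure} and $L\in(0,1]$, so \eqref{eqn:goal} holds with $\eta=\varepsilon/4$. For $M=0$, the last paragraph of the preceding proof gives $\p(V\mid\hat T)\leq\delta$. Averaging over $\hat T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Since $0\leq1-m_0^\#\leq1-m_0$ and $m_0^\#-m_1^\#\geq m_0-m_1>0$, we have $0\leq M^\#\leq M$, and so $M^\#(\hat G_0-\hat G_1)^+\leq\hat D^+$. Any order selected by Algorithm $1^\#$ therefore satisfies \eqref{eqn:admissible}, which gives $\{R_0(\hat\phi_{k^*_\#})>\alpha\}\subset V$.
\end{proof}

\end{document}
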